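\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[all]{xy}
\usepackage[margin=25mm]{geometry}

\newcommand{\Ag}{\mathbf{I}}
\newcommand{\Act}{\mathbf{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\lr}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Between turns:\\ Knowledge and equilibria in games where the mover sees the state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang compute the runs of a game from rules that may inform a player even when it is not her turn. We ask what happens to a game of perfect information when this information is withheld: the mover always sees the state, but each player is blind to the turns of a fixed set of opponents. We classify all such patterns for finite deterministic games with a commonly known start, synchronous perfect recall, pure strategies, and payoffs that depend only on whether and where the play ends. The Nash equilibrium plays of every game are unaffected iff nobody is blind to two opponents. The runs of every game are finite modulo epistemic bisimulation iff any two blind sets are nested or disjoint. The latter condition also characterises when it is decidable whether a given outcome arises in equilibrium. In particular, if players look only on their own turns, then no equilibrium play is lost with two players. With three players the problem is undecidable, and some outcomes can be sustained only by non-computable strategies.
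\end{abstract}

\section{Introduction}
\subsection{Two readings of perfect information}

Consider a game in which the players take turns to move a token on a finite graph. There are two ways to say that its rules hide no state:
\begin{itemize}
\item every player is shown the state at every moment;
\item a player is shown the state whenever she has to move.
\end{itemize}
On a tree, the state tells the mover the whole past, so the two readings give her the same strategies. On a graph this is no longer so. In Game 1 below, each state is labelled by its mover. Player 1 earns a point at $o_1$, player 2 earns a point at $o_2$, and there are no other payments.
\[
\xymatrix@R-10pt{
s_0:1\ar[r]\ar[d] & s_1:2\ar[r]\ar[d] & z\\
s_2:1\ar[r] & s_3:3\ar[r]\ar[d] & o_1\\
\textit{Game 1} & o_2 &
}
\]
If player 3 watches the play, then $z$ is an equilibrium outcome, because she can deny the point to whoever sends the token to her. If she is shown only $s_3$, then she must answer both routes alike, and one of the others gains by deviating.

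The framework of \citet{LW} makes the distinction precise. It separates the \emph{rules} of a game, which may contain cycles and give each player information at each state, from the \emph{runs} computed from them. Li and Wang adopt the first reading, under which the runs map onto the rules by a p-morphism. For games in general, they close by asking whether information given to players who are not moving matters for solutions, and whether the runs are always regular modulo epistemic bisimulation.

We study a question that connects these two: \emph{if the mover always sees the state, who has to watch whom between turns?} We give each player $j$ a \emph{blind set} $D_j$ of opponents. During their turns she notices only that time passes, and otherwise she sees everything. A pattern of blind sets is \emph{laminar} if any two of them are nested or disjoint. For the games and pure equilibria defined in Section~\ref{sec.games}, we obtain the following classification.
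\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
Pattern & Runs & Equilibrium outcomes & Testing an outcome\\
\hline
all $|D_j|\le1$ & always regular & never lost & polynomial time\\
laminar, some $|D_j|\ge2$ & always regular & may be lost & decidable, PSPACE-hard\\
not laminar & may be irregular & may be lost & undecidable\\
\hline
\end{tabular}
\end{center}
Two players who look only on their own turns are in the first row. Two pairs who each confer in private, with $D_1=D_2=\{3,4\}$ and $D_3=D_4=\{1,2\}$, are in the second. Three players who look only on their own turns are in the third.

\subsection{The ideas behind the classification}

A known deviator can be punished by strategies that use only the current state. The difficulty is to decide whom to punish.

In a laminar pattern, the blind sets containing a given deviator form a chain. The players who are not blind to her see all her moves and can reconstruct the play. So information is hierarchical for each deviator separately, though it need not be hierarchical overall. We show that punishments designed for separate deviators can be merged, once deviations that leave no trace outside a blind set are forgiven.

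If two blind sets cross, then a player $r$ in both of them can show two interlocking words to two judges, one word to each. Either word can also be forged by another player while $r$ is innocent. We make $r$ append a bit to each word. Then $r$ can be deterred exactly when the bits that she would append to the two forgeries always agree. This condition encodes the word problem for monoids.

\subsection{Related work}
\begin{itemize}
\item Synthesis for a team with imperfect information is undecidable \citep{PRe,PRo}, and may need non-computable strategies \citep{Jan}. It is decidable when information is hierarchical \citep{PRo,KV}, and \citet{FS} characterise the decidable architectures by the absence of information forks. \citet{BMB} allow the hierarchy to change or lapse temporarily, and \citet{BM} treat games in which the state recurrently becomes common knowledge. Laminar patterns need satisfy none of these conditions: the two pairs above may have incomparable information forever, and the deviator may never be commonly known. Our decision procedure reduces to the hierarchical case, using auxiliary agents like the shadow players of \citet{BMB}.
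\item Nash equilibria are undecidable for three players who must act without seeing the state \citep{GPW}. There are decision procedures when everyone always sees the state \citep{BBMU,BT} or receives a public signal \citep{Bou}. Likewise, \citet{BR} show that detecting a deviator is undecidable when the state is hidden and decidable when everyone monitors it. Our games lie between these cases. Our undecidability result is stronger in that nobody ever acts without knowing the state. The idea of ignoring invisible deviations appears in \citet{BT}; we need it for several nested notions of visibility at once.
\item Irregular runs in general games are familiar from the electronic mail game \citep{Rub} and from the consensus games of \citet{BB}. The zigzag systems of Section~\ref{sec.cross} are a variant of consensus games in which each symbol is seen in full by one side. To encode word problems in them, we adapt the technique of \citet{Wro} for rewriting one symbol at a time.
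\item The information of inactive players is discussed by \citet{BG}, who also separate the rules from the traits of the players. \citet{RT} characterise the observation graphs that support a folk theorem in repeated games. We know of no earlier classification of blind sets in turn-based games.
\end{itemize}

\paragraph{Structure of the paper} Section~\ref{sec.games} gives the definitions. Section~\ref{sec.runs} determines when the runs are regular. Section~\ref{sec.lam} determines when no equilibrium play is lost and gives the decision procedure. Section~\ref{sec.cross} proves undecidability and completes the classification. Section~\ref{sec.con} lists what remains open.

\section{Games and blind sets}\label{sec.games}

We fix a finite set $\Ag$ of at least two players. The actions and information pieces may vary with the game.

\begin{definition}[Finite game]
A \emph{finite game} is a tuple $G=\lr{S,R,s_0,u}$ over a finite set of actions $\Act=\biguplus_{i\in\Ag}A_i$, where:
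\begin{itemize}
\item $S$ is a finite set of states and $s_0\in S$ is the start;
\item $R:S\times\Act\to S$ is a partial function such that the actions available at a state all belong to one player, its \emph{mover}; a state without available actions is \emph{terminal};
\item $u_i$ assigns an integer payoff for player $i$ to each \emph{outcome}, where the outcomes are the terminal states and one further symbol $\infty$.
\end{itemize}
\end{definition}

A \emph{history} is a path $h=s_0a_0s_1\dots s_n$ along $R$. Its length is $|h|=n$, its mover is the mover of $s_n$, and $h_{\le t}$ is its prefix of length $t$. A \emph{play} is a maximal path from $s_0$. Its outcome is its last state, or $\infty$ if it is infinite. When we describe a game by a graph, each edge is a separate action.

\begin{definition}[Pattern]
A \emph{pattern} is a family $D=(D_j)_{j\in\Ag}$ of \emph{blind sets} $D_j\subseteq\Ag\setminus\{j\}$. Two sets \emph{cross} if they intersect and neither includes the other. A pattern is \emph{laminar} if no two of its blind sets cross.
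\end{definition}

A pattern determines game information $O$ and an observation model $\leftrightsquigarrow$ in the sense of \citet{LW}. If the mover of $s$ is in $D_j$, then $O(s,j)=\emptyset$. Otherwise $O(s,j)$ consists of a piece naming $s$ and the pieces naming the actions available to $j$ there. We let $a\leftrightsquigarrow_j b$ iff $a=b$ or both actions belong to members of $D_j$.

Li and Wang's update product relates two extended histories for $j$ when the old histories are related, the new actions are related by $\leftrightsquigarrow_j$, and the new states give $j$ the same information. Starting from a single world at $s_0$, it yields the following model. For $E\subseteq\Ag$, let $h/E$ be the result of replacing each state and each action of a member of $E$ in $h$ by the symbol $*$.

\begin{definition}[Run model]
The \emph{run model} of $G$ under $D$ has the histories as worlds, each labelled by its last state, with $h\sim_jh'$ iff $h/D_j=h'/D_j$.
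\end{definition}

A \emph{strategy} of $j$ selects an available action at each history with mover $j$. It is \emph{uniform} if it selects the same action at $\sim_j$-related histories.

\begin{definition}[Equilibrium]
A profile $\sigma$ of uniform strategies is a \emph{$D$-equilibrium} if, for each player $d$, no play consistent with $(\sigma_j)_{j\ne d}$ is better for $d$ than the play of $\sigma$. We write $\Eq_D(G)$ for the set of plays of $D$-equilibria, and $\Eq(G)$ for this set when all blind sets are empty. The problem $\NE(D)$ asks, given $G$ and an outcome $z$, whether some play in $\Eq_D(G)$ has outcome $z$.
\end{definition}

This is the usual pure Nash equilibrium, since a deviator can follow any one play by looking only at the time and the current state. Clearly $\Eq_D(G)\subseteq\Eq(G)$.

\section{Regularity of the runs}\label{sec.runs}

Two histories are \emph{bisimilar} if they are linked by a relation that preserves last states and satisfies the back and forth conditions for every $\sim_j$. A run model is \emph{regular} if it has finitely many bisimilarity classes. Updates preserve bisimilarity \citep{LW} and each level is finite, so this is the same as saying that the levels eventually cycle modulo bisimulation.

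\subsection{Laminar patterns}

\begin{proposition}\label{prop.reg}
If $D$ is laminar, then the run model of every finite game under $D$ is regular.
\end{proposition}
\begin{proof}
Let $\DD(h)$ be the set of blind sets containing the mover of $h$; it is empty if $h$ ends in a terminal state. By laminarity it is a chain, so it has at most one member of each size. Let $\theta_0(h)$ be the last state of $h$, and put $\theta_\ell(h)=(\theta_{\ell-1}(h),T_\ell(h))$, where
\[
T_\ell(h)=\begin{cases}
\{\theta_{\ell-1}(h')\mid h'/E=h/E\}&\text{if $E\in\DD(h)$ has size $\ell$,}\\
\emptyset&\text{if there is no such $E$.}
\end{cases}
\]
The function $\theta=\theta_{|\Ag|}$ has finite range. We show that equality of $\theta$ is a bisimulation. For $E\in\DD(h)$, the \emph{$E$-block} of $h$ is its longest final subpath whose states all belong to members of $E$.

\emph{Claim 1. If $E\in\DD(h)$ and $h,g$ have the same $E$-block, then $\theta_\ell(h)=\theta_\ell(g)$ for all $\ell\le|E|$.}

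We use induction on $\ell$, for all $E,h,g$ at once. The case $\ell=0$ is clear. For the step we need only compare $T_\ell$ when some $F\in\DD(h)=\DD(g)$ has size $\ell$. Then $F\subseteq E$, so $h$ and $g$ have the same $F$-block $b$. Let $h'/F=h/F$. The $F$-block $b'$ of $h'$ has the same length as $b$. It also has the same first state, since that state is either the start or determined by the preceding state and action, which are not masked. Replacing $b$ by $b'$ in $g$ gives a history $g'$ with $g'/F=g/F$. By the induction hypothesis for $F$, we have $\theta_{\ell-1}(g')=\theta_{\ell-1}(h')$. Thus $T_\ell(h)\subseteq T_\ell(g)$, and the converse is symmetric.

\emph{Claim 2. If $h\sim_jh'$ and $D_j\notin\DD(h)$, then $\theta(h)=\theta(h')$.}

The last states agree, because $j$ sees them. Let $E\in\DD(h)$. Since $E\not\subseteq D_j$, either $D_j\subseteq E$ or the two sets are disjoint. In the first case $h/E=h'/E$. In the second, $h$ and $h'$ have the same $E$-block, and Claim 1 applies. Either way $T_{|E|}(h)=T_{|E|}(h')$, which proves the claim.

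Now let $\theta(h)=\theta(g)$ and $h\sim_jh'$. We need $g'\sim_jg$ with $\theta(g')=\theta(h')$. If $D_j\notin\DD(h)$, take $g'=g$ by Claim 2. Otherwise let $\ell=|D_j|$. From $T_\ell(h)=T_\ell(g)$ we get $g'\sim_jg$ with $\theta_{\ell-1}(g')=\theta_{\ell-1}(h')$. All four histories have their mover in $D_j$. So for each of them, the members of $\DD(\cdot)$ of size at least $\ell$ are exactly the blind sets including $D_j$. Hence $T_m(h')=T_m(h)=T_m(g)=T_m(g')$ for all $m\ge\ell$, as required.
\end{proof}

\subsection{Crossing patterns}

If $D$ is not laminar, we fix two players $j_1,j_2$ whose blind sets cross, and three distinct players
\begin{equation}\label{eq.cross}
q_1\in D_{j_1}\setminus D_{j_2},\qquad q_2\in D_{j_2}\setminus D_{j_1},\qquad r\in D_{j_1}\cap D_{j_2}.
\end{equation}
We call $j_1$ and $j_2$ the \emph{judges}. Of these three players, $j_k$ watches only $q_{3-k}$. Note that $j_k\notin\{q_k,r\}$, but $j_k=q_{3-k}$ is possible.

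\begin{proposition}\label{prop.irreg}
If $D$ is not laminar, then some finite game has an irregular run model under $D$.
\end{proposition}
\begin{proof}
We use a version of the electronic mail game. For $k\in\{1,2\}$ and $c\in\{0,1\}$, take a state $(k,c)$ of $q_{3-k}$ and a state $(k,c)'$ of $r$. The start is $(1,0)$, and the edges are $(k,c)\to(k,c)'$ and $(k,c)'\to(3-k,c')$ for $c'\ge c$.

A history of length $2n$ shows a non-decreasing sequence of $n+1$ bits to the two judges alternately. Let $h_m$ be the one with exactly $m$ zeros, where $1\le m\le n+1$. One judge cannot distinguish $h_m$ from $h_{m+1}$, while both can distinguish $h_m$ from $h_{m'}$ if $|m-m'|\ge2$. So the distance along $\sim_{j_1}\cup\sim_{j_2}$ from $h_1$ to a history with last bit $0$ is exactly $n$. Bisimulations preserve this distance, and $n$ is arbitrary.
\end{proof}

\section{Equilibria and punishment schemes}\label{sec.lam}

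\subsection{Separating the deviators}

In a scheme, every player who watches the deviator is told in advance who the deviator is. We show that under a laminar pattern this gives no extra power.

\begin{definition}[Scheme]
A \emph{scheme} for a play $\pi$ gives, for each player $d$, a family $\tau^d=(\tau^d_j)_{j\ne d}$ of strategies, not necessarily uniform, such that:
\begin{description}
\item[(S1)] $\pi$ is consistent with $\tau^d$;
\item[(S2)] no play consistent with $\tau^d$ is better for $d$ than $\pi$;
\item[(S3)] if $d,d'\in D_j$ and $h\sim_jh'$ have mover $j$, then $\tau^d_j(h)=\tau^{d'}_j(h')$.
\end{description}
\end{definition}

\begin{lemma}\label{lem.scheme}
Let $D$ be laminar. Then $\pi\in\Eq_D(G)$ iff there is a scheme for $\pi$. If $\pi$ and the scheme are computable, then the equilibrium can be chosen computable.
\end{lemma}
\begin{proof}
An equilibrium $\sigma$ gives the scheme $\tau^d_j=\sigma_j$. For the converse, we first modify the scheme and then merge its strategies.

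\emph{Forgiving.} Call $t$ an \emph{$E$-reset} of a history or play $h$ if $t\le|h|,|\pi|$, we have $h_{\le t}/E=\pi_{\le t}/E$, and the state of $h$ at time $t$ does not belong to a member of $E$. Then $h$ and $\pi$ are in the same state at time $t$. Let $t_d(h)$ be the largest $E$-reset of the history $h$ over all blind sets $E\ni d$, or $0$ if there is none. Let $\rho_d(h)$ result from $h$ by replacing its prefix of length $t_d(h)$ by that of $\pi$. We claim that the strategies $h\mapsto\tau^d_j(\rho_d(h))$ again form a scheme.

For (S1), note that $\rho_d$ fixes the prefixes of $\pi$.

For (S2), let $\eta$ be a play consistent with the new strategies against $d$, and consider its resets for blind sets containing $d$. If there are infinitely many, then $\eta$ and $\pi$ both have outcome $\infty$. Otherwise let $t$ be the last one, or $0$, and obtain $\eta'$ from $\eta$ by replacing $\eta_{\le t}$ by $\pi_{\le t}$. Then $\eta'_{\le n}=\rho_d(\eta_{\le n})$ for $n\ge t$. Together with (S1), this shows that $\eta'$ is consistent with the old $\tau^d$. It has the same outcome as $\eta$.

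For (S3), let $d,d'\in D_j$ and $h\sim_jh'$. Let $t^*$ be the largest $E$-reset of $h$ over all blind sets $E\supseteq D_j$, or $0$. This number depends only on $h/D_j$. If $t_d(h)>t^*$, then by laminarity $t_d(h)$ is a reset for a subset of $D_j$, so $h/D_j$ already agrees with $\pi/D_j$ up to time $t_d(h)$. In all cases, therefore, $\rho_d(h)/D_j$ agrees with $\pi/D_j$ up to time $t^*$ and with $h/D_j$ afterwards. The same holds for $d'$ and $h'$. Hence $\rho_d(h)\sim_j\rho_{d'}(h')$, and the old (S3) applies.

\emph{Merging.} From now on $\tau$ denotes the modified scheme. It has two further properties.
\begin{itemize}
\item[(a)] If $d\notin D_j$, then any two $\sim_j$-related histories consistent with $\tau^d$ are equal. This follows by induction on their length: $j$ sees the actions of $d$, and $\tau^d$ determines all others.
\item[(b)] If $h$ is consistent with $\tau^d$, $h\sim_j\pi_{\le t}$, and the mover $k$ of $h$ is outside $D_j\cup\{d\}$, then $\tau^d_k(h)$ is the next action of $\pi$. Indeed, if $d\in D_j$, then $t$ is a $D_j$-reset, so $\rho_d(h)=\pi_{\le t}$. If $d\notin D_j$, then $h=\pi_{\le t}$ by (a).
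\end{itemize}
Let $h\sim_jh'$ have mover $j$ and be consistent with $\tau^d$ and $\tau^{d'}$ respectively, where $d,d'\ne j$. We show that
\begin{equation}\label{eq.agree}
\tau^d_j(h)=\tau^{d'}_j(h').
\end{equation}
If $d,d'\in D_j$, this is (S3). So by symmetry assume $d'\notin D_j$. If $d=d'$, use (a). Let $d\ne d'$, and suppose that $h'$ first departs from $\pi$ by its action at time $t$. By (S1) this is an action of $d'$. Player $j$ sees it, so $h$ contains the same action at time $t$. Since $h_{\le t}\sim_j\pi_{\le t}$, this contradicts (b) with $k=d'$. Hence $h'$ is a prefix of $\pi$. By (b) with $k=j$, both sides of (\ref{eq.agree}) are the next action of $\pi$.

Now consider a $\sim_j$-class of histories with mover $j$. If it contains a history $h$ consistent with some $\tau^d$, $d\ne j$, let $\sigma_j$ select $\tau^d_j(h)$ on this class. Otherwise let it select the first available action. By (\ref{eq.agree}) this defines a uniform strategy. The play of $\sigma$ is $\pi$. By induction on prefixes, every play consistent with $(\sigma_j)_{j\ne d}$ is consistent with $\tau^d$. So $\sigma$ is a $D$-equilibrium by (S2). All the classes are finite, so both steps preserve computability.
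\end{proof}

\subsection{When off-turn information is irrelevant}

\begin{theorem}\label{th.harmless}
If $|D_j|\le1$ for all $j$, then $\Eq_D(G)=\Eq(G)$ for every finite game $G$, and $\NE(D)$ is decidable in polynomial time. For every other pattern, $\NE(D)$ is PSPACE-hard, and some finite game $G$ has an outcome that occurs in $\Eq(G)$ but not in $\Eq_D(G)$.
\end{theorem}
\begin{proof}
Suppose that all $|D_j|\le1$, so that $D$ is laminar. Fix an outcome $z$. For each $d$, consider the zero-sum game with full information in which the other players want an outcome no better for $d$ than $z$. It is a safety game if $u_d(\infty)\le u_d(z)$, and a reachability game otherwise. So their winning region $W^d$ is computable in polynomial time, and a single memoryless strategy $\mu^d$ wins from all of it. Neither $\mu^d$ nor a move of $d$ can leave $W^d$.

A play in $\Eq(G)$ with outcome $z$ stays in $\bigcap_dW^d$, since the continuation of the equilibrium wins each of these games. Conversely, let $\pi$ be any play with outcome $z$ in this intersection. Let $\tau^d$ copy $\pi$ whenever the current state is the state of $\pi$ at the current time, and follow $\mu^d$ otherwise. Then (S1) is clear. In (S3) we necessarily have $d=d'$, and $\tau^d_j$ depends only on the time and the state. For (S2), a play consistent with $\tau^d$ stays in $W^d$, so it cannot end in a terminal state better for $d$ than $z$. If $u_d(\infty)>u_d(z)$, then $\pi$ is finite and $\mu^d$ is used from time $|\pi|$ on, so the play does end. By Lemma~\ref{lem.scheme}, $\pi\in\Eq_D(G)$. This proves the equality and reduces $\NE(D)$ to a path search in $\bigcap_dW^d$.

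Now let $q,r\in D_j$ be distinct. We reduce from periodic satisfiability, which is PSPACE-complete \citep{Orl}. Given clauses over $x_1,\dots,x_n,x'_1,\dots,x'_n$, it asks for assignments $v_0,v_1,\ldots\in\{0,1\}^n$ such that each pair $(v_t,v_{t+1})$ satisfies them. We may assume that every clause is wholly positive or wholly negative. To arrange this, replace $\neg x_i,\neg x_i'$ by new variables $y_i,y'_i$, and add the clauses $x_i\lor y_i$ and $\neg x_i\lor\neg y_i$.

At the start, $q$ either moves to a state $w_q$ or passes to $r$, who either moves to a state $w_r$ or ends the game at $z$. At $w_q$, player $q$ can loop or move to the state of a positive clause, which belongs to $r$. At $w_r$, player $r$ can loop or move to the state of a negative clause, which belongs to $q$. The mover at a clause picks one of its variables. Picking $x_i$ leads to a state $J_i$, and picking $x_i'$ leads to $J_i$ through one extra state of $r$. At $J_i$, player $j$ chooses between the terminal state $\st{true}$, worth $1$ to $r$, and the terminal state $\st{false}$, worth $1$ to $q$. All other payoffs are $0$.

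A uniform strategy of $j$ depends only on $i$ and the time, so it is given by a sequence of assignments. A deviator can reach each of her clauses at every time $t\ge3$. She is denied her point exactly if her opponent picks a literal that is true under $(v_{t+1},v_{t+2})$. So a $D$-equilibrium with outcome $z$ gives a satisfying sequence $v_4,v_5,\dots$, and a satisfying sequence gives such an equilibrium. With empty blind sets, $z$ is always an equilibrium outcome: $j$ chooses $\st{true}$ after $w_q$ and $\st{false}$ after $w_r$. An unsatisfiable instance thus gives the last claim.
\end{proof}

\subsection{A decision procedure}

We use the following result of \citet{PRo} and \citet{KV}, in the form given by \citet[Theorem 2]{BMB}. A team of agents plays on a finite graph. In each round they choose actions simultaneously, and Nature picks a matching successor position. Each agent observes a function of the position and has perfect recall. Suppose that the winning condition is $\omega$-regular, and that the agents can be ordered so that each one's observation determines the next one's. Then it is decidable whether the team has a winning profile, and if it has one, it has a finite-state one.

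\begin{theorem}\label{th.dec}
If $D$ is laminar, then $\NE(D)$ is decidable, and each outcome of a $D$-equilibrium is the outcome of a computable one.
\end{theorem}
\begin{proof}
Given $G$ and $z$, we build a team game with agents $0,\dots,n$, where $n=|\Ag|$. First Nature picks a player $d$. Then two tokens, the \emph{plan} and the \emph{actual} token, move through $G$ in step from $s_0$, resting at terminal states. A position records $d$ and the state and last action of each token. An action of an agent names an available action for every non-terminal state of $G$.

Agent $n$ moves the plan. Nature moves the actual token at the states of $d$. At a state of $j\ne d$, it is moved by agent $|D_j|$ if $d\in D_j$, and by agent $0$ otherwise. The team wins if:
\begin{itemize}
\item the plan has outcome $z$;
\item the first action on which the tokens differ, if any, is an action of $d$;
\item the actual outcome is no better for $d$ than $z$.
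\end{itemize}
This condition is $\omega$-regular.

Agent $n$ observes nothing. For $\ell<n$, let $E_\ell$ be the largest blind set of size at most $\ell$ containing $d$. If there is none, as for $\ell=0$, agent $\ell$ observes the whole position. Otherwise she observes the set $E_\ell$, together with the state and last action of the actual token masked by $E_\ell$. By laminarity, if $E_\ell$ exists, then $E_{\ell+1}$ is the largest blind set of size at most $\ell+1$ including it. So each agent's observation determines the next one's.

An agent other than $0$ who moves for $j$ after the actual history $h$ has observed exactly $D_j$ and $h/D_j$. Hence a scheme for a play $\pi$ with outcome $z$ gives a team profile, by (S3), in which agent $n$ follows $\pi$. It is winning by (S1) and (S2). Conversely, take a winning profile. The plan follows a play $\pi$ that does not depend on Nature. Let $\tau^d_j(h)$ be the action chosen by the responsible agent after the observations produced by $d$, $\pi$ and $h$. The last two winning conditions give (S1) and (S2), and the description of the observations gives (S3). A finite-state profile gives a computable play and scheme. The theorem now follows from Lemma~\ref{lem.scheme} and the cited result.
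\end{proof}

\section{Equilibria under crossing patterns}\label{sec.cross}

\subsection{Zigzag systems}

\begin{definition}[Zigzag system]
A \emph{zigzag system} consists of:
\begin{itemize}
\item disjoint finite sets of symbols $\Sigma_1$ and $\Sigma_2$, called \emph{sides};
\item arrows $y\to y'$, each joining symbols of different sides;
\item a set of \emph{initial} symbols in $\Sigma_1$, and a set of \emph{final} symbols disjoint from it;
\item a non-empty set $L(y)\subseteq\{0,1\}$ for each symbol $y$.
\end{itemize}
A \emph{zigzag} is a path from an initial to a final symbol. Its \emph{traces} $x^1\in\Sigma_1^+$ and $x^2\in\Sigma_2^+$ are its subsequences on the two sides. A \emph{solution} is a function $\alpha:\Sigma_1^+\cup\Sigma_2^+\to\{0,1\}$ such that $\alpha(x)\in L(y)$ whenever $x$ ends in $y$, and $\alpha(x^1)=\alpha(x^2)$ for every zigzag.
\end{definition}

We use two standard consequences of the simulation of Turing machines by \citet{Post}. First, it is undecidable whether two generators $e_0,e_1$ of a given finitely presented monoid are equal in it. Second, there is such a monoid in which $e_0\ne e_1$, but no computable set separates the words equal to $e_0$ from those equal to $e_1$. For the latter, one simulates a machine for a $\{0,1\}$-valued partial function without a total computable extension, and lets $e_0,e_1$ name its two halting configurations.

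\begin{lemma}\label{lem.zig}
It is undecidable whether a zigzag system has a solution. Moreover, some zigzag system has a solution but no computable one.
\end{lemma}
\begin{proof}
Let $M$ be a finitely presented monoid with two designated generators $e_0,e_1$. Add generators for the prefixes of the defining words and a \emph{blank} $\square$ for the identity. We can then write every relation as $ab=a'b'$, padding with blanks, and we include $a\square=\square a$ for each generator $a$. A derivation needs only finitely many spare blanks. So two words are equal in $M$ iff, after appending enough blanks to each, these relations rewrite one into the other.

For each relation $ab=a'b'$, take two fresh letters $\lambda,\mu$ and consider the five words
\[
ab,\qquad a\mu,\qquad\lambda\mu,\qquad\lambda b',\qquad a'b'.
\]
A set of two consecutive words in this list is a \emph{link}. Let $\Gamma$ be the enlarged alphabet. The \emph{value} in $M$ of a word over $\Gamma$ is obtained, for all relations at once, by reading each factor $\lambda\mu$ as $ab$, each remaining $\mu$ as $b$, and each remaining $\lambda$ as $a'$. The five words have the same value, and none begins with a $\mu$ or ends with a $\lambda$. Hence exchanging the two words of a link inside any word preserves its value.

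A \emph{tile} is a link or a singleton subset of $\Gamma^2$. The words of a link differ in one letter, so every tile $P$ is a product $P^-\times P^+$. Our symbols are the pairs $(P,m)$ with $P$ a tile and $m\in\{1,2,3,4\}$, on side $1$ iff $m$ is odd. There is an arrow $(P,m)\to(Q,m')$ iff $P^+\cap Q^-\ne\emptyset$ and either $m'=m+1$ or $(m,m')=(4,3)$. The initial symbols are the $(P,1)$ with $\square\in P^-$. The final symbols are the $(P,m)$ with $m\ge2$ and $\square\in P^+$. For $c\in\{0,1\}$, let $g_c=(\{e_c\square\},2)$ and $L(g_c)=\{c\}$. For all other symbols, $L(y)=\{0,1\}$.

A word $w_0\dots w_n$ with $n\ge2$ and $w_0=w_n=\square$ \emph{fits} the tiles $P_1,\dots,P_n$ if $w_{i-1}w_i\in P_i$ for all $i$. Since tiles are products, a sequence of tiles underlies a zigzag iff some such word fits it.

Suppose that $e_0\ne e_1$ in $M$. Define the value of a sequence of symbols by choosing a word from each tile and concatenating. The choices do not matter. If $w$ fits a zigzag, then each trace spells $w$, apart from blanks at its ends. So the two traces have the same value. Let $\alpha(x)=c$ if $x$ ends in $g_c$. For other $x$, let $\alpha(x)=1$ iff $x$ has value $e_1$. A trace of a zigzag that ends in $g_c$ consists of $g_c$ alone and has value $e_c$. So on traces $\alpha$ depends only on the value, and it is a solution.

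Conversely, let $\alpha$ be a solution. It gives each zigzag a bit, and zigzags sharing a trace get the same bit. In particular, changing one tile or appending one tile preserves the bit, provided that the result is a zigzag. The zigzags fitted by a word $w$ are connected by changes of one tile, so they have a common bit $\chi(w)$. This is computable from $\alpha$ by using singleton tiles.

Appending the tile $\{\square\square\}$ shows that $\chi(w\square)=\chi(w)$. Suppose next that $w'$ arises from $w$ by exchanging the words of a link, away from the two end letters. Use that link as the tile at this place and singletons elsewhere. The resulting zigzags for $w$ and $w'$ differ in one tile, so $\chi(w)=\chi(w')$. Hence, for non-empty words $v$ over the generators, $\chi(\square v\square)$ depends only on the value of $v$. Finally, $\chi(\square e_c\square)=c$ by the choice of $L$.

Thus there is a solution iff $e_0\ne e_1$ in $M$, and every solution computes a set separating the words equal to $e_0$ from those equal to $e_1$. Both claims follow.
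\end{proof}

\subsection{From zigzag systems to games}

Let $D$ be a pattern that is not laminar, with players as in (\ref{eq.cross}), and let $Z$ be a zigzag system. Add to each side $k$ two \emph{votes} $0_k,1_k$ and an end marker $\#_k$. Add a start marker $\triangleright$ to side $2$. We keep $\Sigma_k$ for the original symbols. Add the arrows
\[
\triangleright\to y\ \ (y\text{ initial}),\qquad y\to c_{3-k}\ \ (y\in\Sigma_k\text{ final}),\qquad c_k\to(1-c)_{3-k},\qquad c_k\to\#_{3-k},
\]
for $c\in\{0,1\}$. The game $G_Z$ has the following non-terminal states, where $y$ is on side $k$.
\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
State & Mover & Successors\\
\hline
$\st{start}$ & $q_1$ & $\st{next}(\triangleright)$; \ $\st{menu}\{y'\}$ for $y'\in\Sigma_1$\\
$\st{show}(y)$, $y\notin\{\triangleright,\#_k\}$ & $q_{3-k}$ & $\st{next}(y)$; \ $\st{all}$\\
$\st{show}(\#_k)$ & $q_{3-k}$ & $\st{trial}_1$; \ $\st{all}$\\
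$\st{next}(y)$, $y\ne\#_k$ & $r$ & $\st{offer}(y)$; \ $\st{show}(y')$ for $y\to y'$\\
$\st{offer}(\triangleright)$ & $q_2$ & $z$; \ $\st{menu}\{y'\}$ for $y'\in\Sigma_2$\\
$\st{offer}(y)$, $y\in\Sigma_k$ & $q_k$ & $\st{none}$; \ $\st{menu}\{y'\}$ for $y'\in\Sigma_k$; \ $\st{menu}\{c_k\mid c\in L(y)\}$\\
$\st{offer}(c_k)$ & $q_k$ & $\st{none}$; \ $\st{menu}\{\#_k\}$; \ $\st{trial}_1$\\
$\st{menu}\,X$ & $r$ & $\st{show}(y')$ for $y'\in X$\\
$\st{trial}_1$ & $j_1$ & $\st{guilty}_1$; \ $\st{trial}_2$\\
$\st{trial}_2$ & $j_2$ & $\st{guilty}_2$; \ $\st{free}$\\
\hline
\end{tabular}
\end{center}
The remaining states are terminal. The state $\st{all}$ is worth $1$ to $q_1$, $q_2$ and $r$. The state $\st{free}$ is worth $1$ to $r$. The state $\st{guilty}_k$ is worth $1$ to the members of $\{q_1,q_2\}\setminus\{j_k\}$. All other payoffs, including those for $z$ and $\infty$, are $0$.

Before the trial, the movers come in the cyclic order $q_1,r,q_2,r$. Symbols of side $1$ can be shown only at times $2,6,10,\dots$, and those of side $2$ only at times $4,8,12,\dots$. During this phase, $j_k$ sees exactly the states and actions of $q_{3-k}$. In particular, she sees the symbols shown on side $k$.

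\begin{lemma}\label{lem.game}
The game $G_Z$ has a $D$-equilibrium with outcome $z$ iff $Z$ has a solution. A solution can be computed from any such equilibrium.
\end{lemma}
\begin{proof}
Left to right: let $\sigma$ be such an equilibrium. Its play is $\st{start},\st{next}(\triangleright),\st{offer}(\triangleright),z$, the only path to $z$. No deviator can reach a state worth $1$ to her.

Let $q_k$ deviate by choosing menus of side $k$, beginning at $\st{start}$ if $k=1$ and at $\st{offer}(\triangleright)$ if $k=2$. At each resulting $\st{show}$ state, $q_{3-k}$ must avoid $\st{all}$. At each resulting $\st{next}$ state, $r$ must move to $\st{offer}$, since every other successor is a state where $q_k$ can take $\st{all}$. So $q_k$ can have any $x\in\Sigma_k^+$ shown and then choose the menu of votes. Let $\alpha(x)$ be the bit that $\sigma_r$ selects there. It lies in $L(y)$ for the last symbol $y$ of $x$, and it is computable from $\sigma_r$. After the vote, $q_k$ can reach $\st{trial}_1$ either directly from the next $\st{offer}$ state or through $\st{show}(\#_k)$. We call these two histories the \emph{forgeries} of $x$.

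After a forgery on side $1$, the strategy $\sigma_{j_1}$ moves to $\st{trial}_2$, since $\st{guilty}_1$ is worth $1$ to $q_1$. After a forgery on side $2$, the deviator $q_2$ can also reach $\st{trial}_2$: either she is $j_1$ herself, or $\st{guilty}_1$ is worth $1$ to her and $\sigma_{j_1}$ avoids it. There $\sigma_{j_2}$ moves to $\st{free}$, since $\st{guilty}_2$ is worth $1$ to $q_2$.

Suppose that some zigzag, ending on side $k$, has $\alpha(x^1)\ne\alpha(x^2)$. Let $r$ deviate by following the arrows from $\triangleright$ through this zigzag and then through
\[
\alpha(x^{3-k})_{3-k},\qquad\alpha(x^k)_k,\qquad\#_{3-k}.
\]
The others must avoid $\st{all}$, so she reaches $\st{trial}_1$. For $j_{3-k}$, this history is indistinguishable from the forgery of $x^{3-k}$ that shows the end marker. For $j_k$, it is indistinguishable from the forgery of $x^k$ that does not, since in both the trial begins three steps after the vote on side $k$ is shown. By uniformity, $j_1$ moves to $\st{trial}_2$ and $j_2$ moves to $\st{free}$. So $r$ gains, a contradiction. Thus $\alpha$ is a solution.

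Right to left: let $\alpha$ be a solution, and consider the following profile.
\begin{itemize}
\item Player $q_1$ moves from $\st{start}$ to $\st{next}(\triangleright)$. Players $q_1$ and $q_2$ never choose $\st{all}$, and they end the game at every $\st{offer}$ state.
\item Player $r$ always moves from $\st{next}$ to $\st{offer}$. At a menu of votes on side $k$, she chooses $\alpha(x)_k$, where $x$ is the sequence of symbols of $\Sigma_k$ shown so far. This vote is on the menu, and she knows $x$ from her own $\st{next}$ states.
\item At her trial state, $j_k$ chooses $\st{guilty}_k$ unless the sequence shown on side $k$ is empty or has the form $x\,\alpha(x)_k$ or $x\,\alpha(x)_k\,\#_k$ with $x\in\Sigma_k^+$.
\end{itemize}
These strategies are uniform, and their play ends in $z$. Only $q_1$, $q_2$ and $r$ could gain by deviating.

If $q_k$ deviates, then no symbol of side $3-k$ is shown, so she never gets the chance to take $\st{all}$. If the trial is reached, then the sequence on side $k$ has one of the accepted forms. So $\st{guilty}_m$ can be reached only if she is $j_m$ herself, and then it is worth $0$ to her.

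If $r$ deviates, she can gain only by reaching $\st{free}$. The game ends if she enters an $\st{offer}$ state, so she must follow arrows from $\triangleright$ to an end marker. She then shows a zigzag, followed by votes that alternate in side and in value. Both traces are non-empty. So both judges accept only if there is exactly one vote on each side $k$, with value $\alpha(x^k)$. These two votes differ, whereas $\alpha(x^1)=\alpha(x^2)$. Hence $r$ cannot gain.
\end{proof}

Lemmas~\ref{lem.zig} and~\ref{lem.game} give:

\begin{theorem}\label{th.undec}
If $D$ is not laminar, then $\NE(D)$ is undecidable, even for payoffs in $\{0,1\}$ and an outcome that is reached by only one play, of length three. In some such game, this outcome arises in a $D$-equilibrium but in no computable one.
\end{theorem}

\begin{remark}
The undecidability persists for behavioural strategies, if $z$ is required to have probability one. Given such an equilibrium of $G_Z$, select one action of positive probability at each information set. A profitable deviation from the resulting pure profile would follow a finite path. That path would have positive probability against the original profile, and no payoff is negative. So the pure profile is an equilibrium too.
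\end{remark}

\subsection{The classification}

Theorem~\ref{th.harmless} identifies the patterns under which no equilibrium play is lost. Combining Propositions~\ref{prop.reg} and~\ref{prop.irreg} with Theorems~\ref{th.dec} and~\ref{th.undec}, we obtain the other boundary.

\begin{theorem}
For every pattern $D$, the following are equivalent:
\begin{enumerate}
\item $D$ is laminar;
\item the run model of every finite game under $D$ is regular;
\item $\NE(D)$ is decidable;
\item in every finite game, each outcome of a $D$-equilibrium is the outcome of a computable $D$-equilibrium.
\end{enumerate}
In particular, for the pattern $D_j=\Ag\setminus\{j\}$, all four statements hold with two players, and all four fail with three or more.
\end{theorem}

\section{Conclusions and future work}\label{sec.con}

We have classified the patterns of blind sets in finite games where the mover always sees the state. Equilibrium outcomes can be lost as soon as someone is blind to two opponents. As long as no two blind sets cross, the runs have a finite description modulo bisimulation and the remaining outcomes can be computed. One crossing destroys both properties. For these games, then, the regularity of the runs and the decidability of equilibrium outcomes are governed by the same condition.

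Several questions remain open. We have not determined the exact complexity of $\NE(D)$ for laminar patterns with a blind set of size at least two. Lemma~\ref{lem.scheme} uses the fact that all infinite plays have the same outcome, so parity or mean-payoff objectives would need a further argument. Finally, our results concern equilibria with a given outcome. We do not know whether $\Eq_D(G)$ can be empty. Equilibria in pure memoryless strategies need not exist with more than two players \citep[see][]{BGM}, but our players can also use the clock and recall their own turns.

\begin{thebibliography}{99}\small
\bibitem[Battigalli and Generoso(2021)]{BG} Battigalli, P. and Generoso, N. (2021). Information flows and memory in games. IGIER Working Paper 678.
\bibitem[Berwanger and van den Bogaard(2015)]{BB} Berwanger, D. and van den Bogaard, M. (2015). Consensus game acceptors and iterated transductions. arXiv:1501.07131.
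\bibitem[Berwanger and Mathew(2017)]{BM} Berwanger, D. and Mathew, A.~B. (2017). Infinite games with finite knowledge gaps. \emph{Information and Computation}, 254.
\bibitem[Berwanger et~al.(2018)]{BMB} Berwanger, D., Mathew, A.~B., and van den Bogaard, M. (2018). Hierarchical information and the synthesis of distributed strategies. \emph{Acta Informatica}, 55. Numbering as in arXiv:1506.03883.
\bibitem[Berwanger and Ramanujam(2017)]{BR} Berwanger, D. and Ramanujam, R. (2017). Deviator detection under imperfect monitoring. arXiv:1712.09686.
\bibitem[Boros et~al.(2025)]{BGM} Boros, E., Gurvich, V., and Makino, K. (2025). On Nash equilibria in play-once and terminal deterministic graphical games. arXiv:2503.17387.
\bibitem[Bouyer(2018)]{Bou} Bouyer, P. (2018). Games on graphs with a public signal monitoring. In \emph{FoSSaCS 2018}.
\bibitem[Bouyer et~al.(2015)]{BBMU} Bouyer, P., Brenguier, R., Markey, N., and Ummels, M. (2015). Pure Nash equilibria in concurrent deterministic games. \emph{Logical Methods in Computer Science}, 11(2).
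\bibitem[Bouyer and Thomasset(2019)]{BT} Bouyer, P. and Thomasset, N. (2019). Nash equilibria in games over graphs equipped with a communication mechanism. In \emph{MFCS 2019}.
\bibitem[Finkbeiner and Schewe(2005)]{FS} Finkbeiner, B. and Schewe, S. (2005). Uniform distributed synthesis. In \emph{LICS 2005}.
\bibitem[Gutierrez et~al.(2018)]{GPW} Gutierrez, J., Perelli, G., and Wooldridge, M. (2018). Imperfect information in reactive modules games. \emph{Information and Computation}, 261.
\bibitem[Janin(2007)]{Jan} Janin, D. (2007). On the (high) undecidability of distributed synthesis problems. In \emph{SOFSEM 2007}.
\bibitem[Kupferman and Vardi(2001)]{KV} Kupferman, O. and Vardi, M.~Y. (2001). Synthesizing distributed systems. In \emph{LICS 2001}.
\bibitem[Li and Wang(2015)]{LW} Li, K. and Wang, Y. (2015). From rules to runs: A dynamic epistemic take on imperfect information games. arXiv:1512.02078.
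\bibitem[Orlin(1981)]{Orl} Orlin, J.~B. (1981). The complexity of dynamic languages and dynamic optimization problems. In \emph{STOC 1981}.
\bibitem[Peterson and Reif(1979)]{PRe} Peterson, G.~L. and Reif, J.~H. (1979). Multiple-person alternation. In \emph{FOCS 1979}.
\bibitem[Pnueli and Rosner(1990)]{PRo} Pnueli, A. and Rosner, R. (1990). Distributed reactive systems are hard to synthesize. In \emph{FOCS 1990}.
\bibitem[Post(1947)]{Post} Post, E.~L. (1947). Recursive unsolvability of a problem of Thue. \emph{Journal of Symbolic Logic}, 12.
\bibitem[Renault and Tomala(1998)]{RT} Renault, J. and Tomala, T. (1998). Repeated proximity games. \emph{International Journal of Game Theory}, 27.
\bibitem[Rubinstein(1989)]{Rub} Rubinstein, A. (1989). The electronic mail game: Strategic behavior under ``almost common knowledge''. \emph{American Economic Review}, 79.
\bibitem[Wrochna(2018)]{Wro} Wrochna, M. (2018). Reconfiguration in bounded bandwidth and tree-depth. \emph{Journal of Computer and System Sciences}, 93.
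\end{thebibliography}

\end{document}
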